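\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proofof}[1]{\par\medskip\noindent{\bf Proof of #1.}}{\hfill$\dashv$\par}

\newcommand{\bH}{\mathbf{H}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\HT}{\langle\bH,\bT\rangle}
\newcommand{\nx}{{\circ}}
\newcommand{\pv}{{\bullet}}
\newcommand{\evF}{\lozenge}
\newcommand{\evP}{\blacklozenge}
\newcommand{\alF}{\square}
\newcommand{\alP}{\blacksquare}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\R}{\mathbin{\mathsf{R}}}
\newcommand{\Si}{\mathbin{\mathsf{S}}}
\newcommand{\Tr}{\mathbin{\mathsf{T}}}
\newcommand{\at}[1]{\mathit{#1}}
\newcommand{\Gen}{\mathrm{Gen}}
\newcommand{\Hist}{\mathrm{Hist}}

\title{Time Bounds as Memory in\\ Metric Answer Set Programming on Finite Traces}
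\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much expressive power a time bound $n$ gives to metric Answer Set Programming on finite traces with discrete steps. Once auxiliary atoms and silent steps are hidden, each of six classes of metric theories produces exactly the sequences that a nondeterministic machine can output with a certain amount of memory. If metric operators carry only upper bounds, this amount is $\log n$ for normal programs whose loops use them in a single temporal direction, $n$ for all normal programs, and polynomial in $n$ for arbitrary theories. With intervals, the amounts become $n$, $n\log n$, and exponential in $n$. With bounds in binary, the existence of a stable model is therefore PSPACE-complete for the first class, 2EXPSPACE-complete for the last, and EXPSPACE-complete for the other four. We also show that all classes but the last translate into Temporal Equilibrium Logic in polynomial time, using auxiliary atoms. For the last, unfolding the bounds step by step is asymptotically optimal.
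\end{abstract}

\section{Introduction}

Deadlines and durations occur in most dynamic domains, and their values depend on the unit of time. One minute may take 60 steps or 60\,000. How the cost of reasoning depends on this choice is a central question for metric Answer Set Programming (ASP). Its foundation, Metric Equilibrium Logic (MEL), was laid by Cabalar, Di\'eguez, Schaub and Schuhmann~\cite{mel}. They added step-counting bounds to Temporal Equilibrium Logic (TEL~\cite{pearce,telf}), the logic behind the solver \emph{telingo}~\cite{telingo}. They also reduced MEL to TEL by unfolding each bound, at a cost that is linear in its value and thus exponential in its bit length. Later work moved to timed traces~\cite{timed}, unfolded bounds in that setting~\cite{reducing}, and used difference constraints to escape the dependence on time granularity for a given trace length~\cite{implementing}. It has remained unclear how much of this dependence is inherent in the logic.

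In classical metric logic, the matter is well understood. An upper bound $n$ calls for a counter of $\log n$ bits, and an exact distance $n$ for a buffer of $n$ bits. Satisfiability is accordingly PSPACE-complete or EXPSPACE-complete~\cite{afh,ah}. A stable model, however, must also be free of circular justifications. Consider the rule
\begin{equation}\label{ex}
\alF\big(\at{alarm}\wedge(\evP_n\at{incident}\vee\evF_n\at{incident})\to\at{incident}\big),
\end{equation}
which adds an alarm to an incident if the two are less than $n$ steps apart. It uses only upper bounds. Yet a justification may now run back and forth along the trace, and we shall see that recursion through these two operators can store $n$ bits.

In this paper, we settle the question for finite traces. We show that a bound is equivalent to a precise amount of work space, which depends on the form of the rules and ranges from logarithmic to exponential (Theorem~\ref{thm:memory}). This yields the complexity of MEL and of its main fragments (Theorem~\ref{thm:complexity}). It also tells which of these fragments can be compiled into TEL without unfolding, and which can be compiled without leaving normal programs (Theorems~\ref{thm:translation} and~\ref{thm:limits}). All proofs are given in Appendix~\ref{sec:proofs}.

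\section{Metric Equilibrium Logic}

We present the logic of~\cite{mel} in a form that separates two kinds of metric operators. \emph{Formulas} are built from $\bot$ and the atoms of a finite alphabet $\mathcal A$ by means of $\wedge,\vee,\to$, the temporal operators $\pv,\Si,\Tr$ (past) and $\nx,\U,\R$ (future), and, for integers $b\ge1$,
\begin{itemize}
\item the \emph{windows} $\evP_b,\alP_b$ (past) and $\evF_b,\alF_b$ (future),
\item the \emph{delays} $\pv^b$ (past) and $\nx^b$ (future).
\end{itemize}
The plain operators $\pv$ and $\nx$ do not count as delays. We write $\neg\varphi$ for $\varphi\to\bot$, $\top$ for $\neg\bot$, $\alF\varphi$ for $\bot\R\varphi$, and $\mathsf F$ for $\neg\nx\top$. A \emph{theory} is a finite set of formulas. It is \emph{temporal} if it has neither windows nor delays. Its \emph{size} is the number of its distinct subformulas plus the total bit length of their bounds.

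A \emph{trace} is a sequence $\bT=(T_i)_{0\le i<\lambda}$ of subsets of $\mathcal A$. Throughout, its length $\lambda\geq1$ is finite. We write $\bH\le\bT$ if the two traces have the same length and $H_i\subseteq T_i$ for all $i$.

\begin{definition}[Satisfaction]\label{def:sat}
Let $\bH\le\bT$ and $0\le i<\lambda$. Whether a formula holds in $\HT$ at position $i$ is defined as follows.
\begin{enumerate}
\item An atom $a$ holds iff $a\in H_i$. The connectives $\bot,\wedge,\vee$ are read classically.
\item $\varphi\to\psi$ holds iff, both in $\HT$ and in $\langle\bT,\bT\rangle$, $\varphi$ fails or $\psi$ holds at $i$.
\item $\nx^b\varphi$ holds iff $i+b<\lambda$ and $\varphi$ holds at $i+b$. For $\nx\varphi$, take $b=1$.
\item $\evF_b\varphi$ (resp.\ $\alF_b\varphi$) holds iff $\varphi$ holds at some (resp.\ every) $j<\lambda$ with $i\le j<i+b$.
\item $\varphi\U\psi$ holds iff $\psi\vee(\varphi\wedge\nx(\varphi\U\psi))$ does.
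\item $\varphi\R\psi$ holds iff $\psi\wedge(\varphi\vee\nx(\varphi\R\psi))$ does, or $i=\lambda-1$ and $\psi$ holds.
\end{enumerate}
The conditions for $\pv^b,\pv,\evP_b,\alP_b,\Si,\Tr$ are the mirror images of these.
\end{definition}

The pair $\HT$ is a \emph{model} of a theory if all its formulas hold at $0$. We identify $\langle\bT,\bT\rangle$ with $\bT$, where satisfaction is classical. A model $\bT$ is \emph{stable} if there is no model $\HT$ with $\bH\ne\bT$. We use the two persistence properties from~\cite{mel}: whatever holds in $\HT$ holds in $\bT$, and $\neg\varphi$ holds in $\HT$ iff it holds in $\bT$.

The primitive bounded operators of~\cite{mel} are definable with windows alone~\cite{timed}, since $\varphi\U_b\psi$ is equivalent to $(\varphi\U\psi)\wedge\evF_b\psi$ and $\varphi\R_b\psi$ to $(\varphi\R\psi)\vee\alF_b\psi$, and likewise for the past. Interval operators are obtained there by prefixing a delay. Conversely, $\nx^b$ is the interval operator $\evF_{[b;b+1)}$. So forbidding delays leaves the language of upper bounds, and allowing them gives the language of intervals.

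Call a subformula \emph{exposed} if it has an occurrence that is not strictly inside a negation.

\begin{definition}[Normal, tight and one-way programs]
A \emph{normal program} consists of \emph{constraints} $\neg\varphi$, with $\varphi$ arbitrary, and \emph{rules} $\alF(\beta\to a)$, where $a$ is an atom and every exposed implication of the body $\beta$ is a negation.

Its \emph{dependency graph} has as vertices the atoms and the exposed subformulas of the bodies. Edges lead from each atom to the bodies of its rules, and from each other vertex, unless it is a negation, to its immediate subformulas. The program is \emph{tight} if this graph is acyclic. It is \emph{one-way} if no strongly connected component contains both a past window or delay and a future window or delay.
\end{definition}

One-way programs may use the temporal operators freely in both directions, also inside loops. To \emph{choose} an atom $a$ is to add the rule $\alF(\neg\neg a\to a)$. To \emph{impose} $\varphi$ is to add the constraint $\neg\neg\varphi$.

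As an example, choose $\at{alarm}$ and $\at{report}$, and take~\eqref{ex} together with $\alF(\at{report}\to\at{incident})$. Let $n=3$, with alarms at $0,2,4,8$ and a report at $2$. In the stable model, $\at{incident}$ holds at $0$, $2$ and $4$. It does not hold at $8$, where it could only justify itself. This program is normal but not one-way. It becomes one-way if we drop either window.

\section{Metric Bounds and Memory}

To study the dependence on the bounds, we keep the formulas fixed and let the bounds grow.

\begin{definition}[Schemes and plans]
A \emph{scheme} is a theory whose bounds are terms $an+b$ with $a,b\in\mathbb N$ and $a+b\ge1$, together with a set $V$ of visible atoms. Giving $n$ a positive value yields a theory $\Gamma(n)$. The \emph{plan} of a trace $\bT$ is the sequence of the sets $T_i\cap V$, with the empty ones deleted. The \emph{plan family} of the scheme is $(L_n)_{n\geq1}$, where $L_n$ is the set of plans of the stable models of $\Gamma(n)$.
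\end{definition}

Refining the unit of time by the factor $n$ is the special case in which all bounds have the form $an$.

\begin{definition}[Memory]
A \emph{generator} is a nondeterministic Turing machine with a read-only input $1^n$, a work tape, and a write-only output over the nonempty subsets of $V$. It defines the family $(L_n)_{n\geq1}$, where $L_n$ is the set of outputs of its accepting computations on $1^n$. Let $\Gen(s)$ be the class of families defined by generators with $O(s(n))$ work cells. A class of schemes \emph{has memory} $s$ if its plan families are exactly those in $\Gen(s)$. Here, families that differ for only finitely many $n$ are identified.
\end{definition}

\begin{theorem}[Memory Theorem]\label{thm:memory}
Over finite traces, the following classes of schemes have the stated memory, where $n^{O(1)}$ and $2^{O(n)}$ denote unions over all constant exponents.
\begin{center}
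\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
 & without delays & with delays\\\hline
one-way normal programs & $\log n$ & $n$\\\hline
normal programs & $n$ & $n\log n$\\\hline
arbitrary theories & $n^{O(1)}$ & $2^{O(n)}$\\\hline
\end{tabular}
\end{center}
Each entry is attained with $n$ as the only bound. Moreover:
\begin{enumerate}
\item The first row is attained by tight programs.
\item The entry $n$ of the second row is attained even if the exposed windows are restricted to any one of $\evP_n,\alP_n$ and any one of $\evF_n,\alF_n$.
\item For $k+c\ge1$, the schemes with at most $k$ exposed windows and $c$ exposed delays, counted as distinct subformulas and all of bound $n$, have memory $n^k2^{cn}$.
\end{enumerate}
\end{theorem}

The five levels in the table are distinct. Indeed, a generator with space $s$ can output a single word, of length $2^{s(n)}$, while each of its nonempty sets $L_n$ contains a word of length $2^{O(s(n))}$. Two entries coincide: recursion through windows in both directions is worth exactly as much as intervals without recursion.

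\paragraph{Upper bounds.}
We recognize stable models by nondeterministic finite automata and count the bits of a state. In all our automata, the tests for initial states, final states and transitions take time polynomial in the state length and the size of the theory. For a fixed scheme, they take space linear in the state length plus $\log n$. A generator can then guess a trace and a run, and output the plan.

\begin{lemma}[Evaluation]\label{lem:eval}
For a theory of size $m$, an automaton with at most
\[
2^{O(m)}\prod_{\text{windows}}(b+1)\prod_{\text{delays}}2^b
\]
states can guess and verify the truth values of all subformulas along $\bT$. Given these values, the exposed subformulas can be evaluated in $\HT$ within the same bound, with the products ranging over exposed subformulas only.
\end{lemma}

\begin{proposition}\label{prop:general}
The stable models of a theory are recognized by an automaton whose number of bits is logarithmic in the first bound of Lemma~\ref{lem:eval} plus linear in the second.
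\end{proposition}

Normal programs do much better. Fix a classical model $\bT$ of a normal program. A \emph{node} is a pair $(\varphi,i)$ of a vertex of the dependency graph and a position. It is \emph{true} if $\varphi$ holds in $\bT$ at $i$. Each node has \emph{clauses}, that is, sets of premises from which it follows.
\begin{itemize}
\item $(a,i)$ has the clause $\{(\beta,i)\}$ for each rule $\alF(\beta\to a)$.
\item $(\neg\varphi,i)$ has the empty clause if it is true, and no clause otherwise.
\item Every other node has one clause for each alternative in Definition~\ref{def:sat}. For instance, $(\evF_b\varphi,i)$ has a clause $\{(\varphi,j)\}$ for each $j$ in the window, and $(\alF_b\varphi,i)$ has one clause with all these premises. The node $(\varphi\U\psi,i)$ has the clause $\{(\psi,i)\}$ and, if $i+1<\lambda$, the clause $\{(\varphi,i),(\varphi\U\psi,i+1)\}$.
\end{itemize}
A \emph{derivation} of a set $C$ of vertices is a linear order on its true nodes in which every node has a clause whose premises are true and, if their vertex is in $C$, come earlier. The next lemma is a form of Fages' characterization of stable models~\cite{fages}.

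\begin{lemma}[Derivations]\label{lem:deriv}
For a classical model $\bT$ of a normal program, the following are equivalent: $\bT$ is stable; the set of all vertices has a derivation; every strongly connected component has a derivation.
\end{lemma}

All four entries for normal programs come from one estimate, in which the two directions of time play different roles.

\begin{proposition}\label{prop:normal}
Let $C$ be a strongly connected component. Suppose its bounds are at most $p$ in one temporal direction and at most $f$ in the other, where $1\le f\le p$. Given the truth values in $\bT$, an automaton can test whether $C$ has a derivation with
\[
O\big(f\log(2p/f)\big)\ \text{ bits if $C$ has no delay,}\qquad O\big(p\log(2f)\big)\ \text{ bits in general.}
\]
The hidden factors are polynomial in $|C|$. If $C$ has neither windows nor delays, $O(|C|\log(2|C|))$ bits suffice.
\end{proposition}

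\paragraph{Controllers.}
For the lower bounds, let $N=n+1$ and divide a trace into \emph{blocks} of $N$ positions, with \emph{offsets} $0,\dots,N-1$. A \emph{counter controller} is a nondeterministic finite control with finitely many counters ranging over the offsets. A step changes each counter by at most one and may test it for $0$ and $N-1$. Such machines simulate generators with logarithmic space~\cite{fmr}. A \emph{tape controller} also has a tape of $N$ cells, and so simulates generators with linear space. Control states may carry an output letter and other labels.

\begin{lemma}[Controllers]\label{lem:controller}
For every controller, there is a scheme consisting of choices and constraints, with $n$ as its only bound, whose stable models are exactly the accepting computations of at least one step. Each block displays one configuration:
\begin{itemize}
\item the control state and its labels hold throughout the block;
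\item each counter is an atom that holds only at the offset equal to its value;
\item the tape is written along the block;
\item the output letter, if any, appears at offset $0$.
\end{itemize}
An atom $\at{new}$ marks offset $0$, and an atom $e$ marks the even blocks. For a counter controller, the scheme has no delays.
\end{lemma}

We now attach storage devices to controllers. A controller guesses what it reads from a device, and the device eliminates the computations with wrong guesses. In displayed rules, we omit the outer $\alF$.

\paragraph{Two windows.}
Our first device compares two words of $M=\lfloor N/2\rfloor$ bits. It has an atom $r$ that is copied forward from block to block, and an atom $l$ that is copied backward. A window cannot copy an arbitrary set of offsets, but it can copy a prefix or a suffix of a block. According to the windows at our disposal, we define $\at{prev}$ and $\at{next}$ and add \emph{closure rules} as follows. Here $\pi$ ranges over $\{e,\neg e\}$.
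\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{|c|l|l|l|}\hline
\text{window}&\text{copying formula}&\text{closure rule}&\text{shape}\\\hline
\evP_n&\at{prev}=\bigvee_\pi(\pi\wedge\pv\pv\evP_n(r\wedge\neg\pi))&\nx(r\wedge\neg\at{new})\to r&\text{prefix}\\
\alP_n&\at{prev}=\bigvee_\pi(\pi\wedge\pv\pv\alP_n(r\vee\pi))&\pv r\wedge\neg\at{new}\to r&\text{suffix}\\
\evF_n&\at{next}=\bigvee_\pi(\pi\wedge\nx\nx\evF_n(l\wedge\neg\pi))&\pv l\wedge\neg\at{new}\to l&\text{suffix}\\
\alF_n&\at{next}=\bigvee_\pi(\pi\wedge\nx\nx\alF_n(l\vee\pi))&\nx(l\wedge\neg\at{new})\to l&\text{prefix}\\\hline
\end{array}
\]
For each of $r$ and $l$, the \emph{level} of offset $z$ is $z$ if the shape is a prefix, and $N-1-z$ otherwise. In every block, each of the two atoms then holds on a downward closed set of levels. Let $\at{zero}$ be a counter of the controller that stays at $l$-level $0$. Let
\[
\at{block}(\varphi)=(\neg\at{new}\Si\varphi)\vee(\neg\nx\at{new}\U\varphi),
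\]
which says that $\varphi$ holds somewhere in the current block.

The controller labels some blocks with $\at{on}$, but not the first or the last. A \emph{session} is a maximal run of such blocks. Each session contains $M$ blocks labeled $\at{write}$, followed by $M$ blocks labeled $\at{read}$, with any number of idle blocks in between. These two labels occur nowhere else. For $j=0,\dots,M-1$, the controller uses two counters $x$ and $y$ as follows.
\begin{itemize}
\item To write the bit $u_j$, it puts $x$ at $l$-level $j$ and $y$ at $r$-level $2j+u_j$.
\item To read the bit $v_j$, it puts $y$ at $r$-level $2j+v_j$ and $x$ at $l$-level $j+1$.
\end{itemize}
Besides the closure rules, the device has the rules
\begin{gather*}
\at{on}\wedge\at{prev}\to r,\qquad \at{on}\wedge\at{next}\to l,\qquad \at{on}\wedge\at{zero}\to l,\\
\at{write}\wedge y\wedge\at{block}(x\wedge l)\to r,\qquad
\at{read}\wedge x\wedge\at{block}(y\wedge r)\to l,
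\end{gather*}
and it imposes $\alF(\at{read}\wedge x\to l)$. The derivation shuttles between the $j$th write and the $j$th read, and climbs one $l$-level on each round trip.

\begin{lemma}[Comparator]\label{lem:comparator}
An accepting computation that follows this protocol extends to a stable model iff, in every session, $v_j\le u_j$ for all $j$.
\end{lemma}

\paragraph{Two delays.}
The second device stores a permutation. There are $N$ pebbles, numbered $0,\dots,N-1$, and pebble $z$ starts at offset $z$. In each block, a tape controller may put one mark at an offset $z<N-1$. The mark $\at{swap}$ exchanges the pebbles at $z$ and $z+1$, with effect from the next block. The mark $\at{less}$ asserts that the pebble at $z$ has a smaller number than the one at $z+1$. The numbers of the pebbles are not written anywhere in the trace. Let
\[
\at{mate}(\varphi)=(\at{swap}\wedge\nx\varphi)\vee\pv(\at{swap}\wedge\varphi)\vee(\neg\at{swap}\wedge\neg\pv\at{swap}\wedge\varphi).
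\]
Writing $\pv^N$ for $\pv\pv^n$ and $\nx^N$ for $\nx\nx^n$, we add the rules
\begin{align*}
(\neg\pv^N\top\wedge\at{down})\vee\pv^N\at{mate}(\at{up})&\to\at{up},\\
(\neg\nx^N\top\vee\at{mate}(\nx^N\at{down}))\wedge(\neg\pv\at{less}\vee\pv\at{up})&\to\at{down},
\end{align*}
and impose $\alF(\at{up}\wedge\at{down})$.

\begin{lemma}[Pebbles]\label{lem:pebbles}
An accepting computation that begins by asserting all $N-1$ comparisons of adjacent pebbles extends to a stable model iff all its assertions are true.
\end{lemma}

\paragraph{Arbitrary theories.}
Beyond normal programs, we can use the saturation technique of Eiter and Gottlob~\cite{eitgot}. We need a version that keeps count of the exposed operators.

\begin{lemma}[Saturation]\label{lem:saturation}
Let $\Gamma_0$ consist of choices for all atoms of $\mathcal A_0$ and of constraints over $\mathcal A_0$. Let $Y$ be a set of new atoms and $\theta$ a temporal formula over $\mathcal A_0\cup Y$. Let $E$ be a set of formulas $\alF(z\leftrightarrow\mu)$, where $z\in Y$ and $\mu$ is a window or delay applied to an atom of $Y$.

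One can construct in polynomial time a theory whose stable models, restricted to $\mathcal A_0$, are exactly the classical models of $\Gamma_0$ that have no expansion to $Y$ classically satisfying $\theta$ and $E$. Its exposed windows and delays are the formulas $\mu$, and all others come from $\Gamma_0$.
\end{lemma}

The third device is a random access memory. An \emph{address} consists of $k$ counters and $c$ binary tracks of the tape, so there are $N^k2^{cN}$ addresses. If $c=0$, a counter controller suffices. A block may be labeled $\at{write}_\xi$ or $\at{read}_\xi$, for a symbol $\xi$ from a finite alphabet, and the label refers to the address displayed in that block.

\begin{lemma}[Random access]\label{lem:ram}
The scheme of the controller can be extended, using $k$ exposed windows and $c$ exposed delays of bound $n$, so that an accepting computation extends to a stable model iff every read returns the symbol last written at its address, or the blank if there is none.
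\end{lemma}

\section{Metric and Temporal Equilibrium Logic}

\paragraph{Complexity.}
Hard problems can be encoded in the number $n$ itself. The cost of fine time units therefore shows up even if the formulas never change.

\begin{theorem}[Complexity]\label{thm:complexity}
With bounds in binary, deciding whether a theory has a finite stable model is
\begin{enumerate}
\item PSPACE-complete for one-way normal programs without delays,
\item 2EXPSPACE-complete for arbitrary theories with delays,
\item EXPSPACE-complete for the other four classes of Theorem~\ref{thm:memory}.
\end{enumerate}
In each case, hardness holds for one fixed scheme, with $n$ as the only input. In the second case, a single exposed delay suffices.
\end{theorem}

The result carries over to the later version of MEL by Becker et al.~\cite{timed}. There, a trace comes with a strictly increasing function $\tau$ from positions to $\mathbb N$, where $\tau(0)=0$. Each temporal operator carries an interval $[a..b)$, with $b$ possibly $\omega$, that constrains the difference in $\tau$ to the position referred to. Minimization keeps $\tau$ fixed.

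\begin{corollary}[Timed traces]\label{cor:timed}
For MEL over finite strict timed traces with time stamps in $\mathbb N$ and bounds in binary, the existence of a stable model is 2EXPSPACE-complete.
\end{corollary}

\paragraph{Translations without unfolding.}
A \emph{translation} of a theory $\Gamma$ over $\mathcal A$ is a temporal theory, possibly over a larger alphabet, whose stable models restricted to $\mathcal A$ are exactly those of $\Gamma$. Unlike for plans, no steps may be added or deleted. Temporal theories reduce further to the temporal logic programs of~\cite{telf}.

\begin{theorem}[Polynomial translations]\label{thm:translation}
Over finite traces and with bounds in binary, a translation can be computed in polynomial time for
\begin{enumerate}
\item every normal program, with arbitrary windows and delays, and
\item every theory without exposed delays.
\end{enumerate}
For one-way normal programs without delays, one can compute in polynomial time a translation that is a tight program.
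\end{theorem}

So the number of auxiliary atoms can be polynomial in the number of digits of the bounds, even for recursion through exact distances in both directions. In general, the price is the use of disjunction. The next result shows that this price must be paid, and that the sixth class cannot be included.

\begin{theorem}[Limits of translation]\label{thm:limits}
Over finite traces, there are fixed schemes of the following kinds whose instances $\Gamma(n)$ have only translations of the stated size.
\begin{enumerate}
\item A scheme with one exposed delay: $\Omega(n)$ for any translation.
\item A normal scheme with delays: $\Omega(n)$ for translations into normal programs.
\item A normal scheme without delays, and also a tight scheme with delays: $\Omega(n/\log n)$ for translations into normal programs.
\end{enumerate}
\end{theorem}

Unfolding a fixed scheme as in~\cite{mel} yields $O(n)$ distinct subformulas and preserves normality, so the first two bounds are tight. Altogether, exactly five of the six classes have polynomial translations into TEL, and exactly one has polynomial translations into normal temporal programs. These statements need no complexity-theoretic assumption.

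\section{Discussion}

We have measured the strength of a time bound in metric ASP on finite discrete traces. For a system designer, the results separate three situations. If loops use upper bounds in only one direction, a normal program needs nothing more than binary counters. All other normal programs, and all theories with upper bounds only, can still be compiled in polynomial size, but only by leaving normal programs. Arbitrary theories with intervals must, in the worst case, be unfolded.

The closest complexity results concern TEL, which is EXPSPACE-complete over infinite traces. The upper bound is due to Cabalar and Demri~\cite{cabdem}, whose complementation argument we follow in Proposition~\ref{prop:general}, and the lower bound to Bozzelli and Pearce~\cite{bozpea}. To our knowledge, the exact complexity of MEL with binary bounds was not known, nor was a translation into TEL that is polynomial in their bit length. The reductions in~\cite{mel,reducing} are polynomial in the values of the bounds. Wa\l\k{e}ga et al.~\cite{datalog} study DatalogMTL with stable negation. Over the integers, they obtain an EXPSPACE upper bound in data complexity, and PSPACE-completeness for forward-propagating programs with bounded data. There the program and its intervals are fixed, whereas we vary the bounds. The hybrid encodings of Becker et al.~\cite{implementing} are independent of time granularity for a given trace length. Our lower bounds do not conflict with this, since they leave the length open. They show that granularity returns through the length of the shortest stable model.

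Several of our tools have older sources. Encoding counters by offsets in a periodic pattern is familiar from parametric timed automata~\cite{ahv}. Proposition~\ref{prop:normal} refines the idea of crossing sequences~\cite{shep}. Kari and Moore~\cite{karmoo} used permutations to show that acyclicity in pictures cannot be checked by tilings. Hecher~\cite{hecher} used local orderings to study the factor $k\log k$ for normal programs of treewidth $k$. Lemma~\ref{lem:pebbles} turns this phenomenon into a memory that can be read and rewritten.

We have not treated infinite traces or dense time. Also, the translations of Theorem~\ref{thm:translation} apply to a theory as a whole, and we do not claim that they are strongly faithful like the one in~\cite{mel}. Finally, it would be interesting to know whether Proposition~\ref{prop:normal} is tight for all ratios of $p$ to $f$. We have shown this for $f=1$ and for $f=p$.

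\appendix
\section{Proofs}\label{sec:proofs}

\begin{proofof}{Lemma~\ref{lem:eval}}
The automaton guesses the truth value of every subformula at every position. It checks Boolean connectives and temporal operators against the values at the same and adjacent positions. On a finite trace, the recursions for $\U,\R,\Si,\Tr$ have unique solutions.

For $\evP_b\varphi$, it keeps the distance to the latest position satisfying $\varphi$, capped at $b$ and equal to $b$ if there is none. The formula holds iff this counter is below $b$. For $\alP_b\varphi$, it keeps the capped distance to the latest position violating $\varphi$, and the formula holds iff this counter equals $b$. For $\pv^b\varphi$, it keeps the last $b$ values of $\varphi$. Future operators are checked in the same way from right to left, which a nondeterministic automaton does by reversing the transitions. By induction on subformulas, exactly the correct guesses pass.

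In $\HT$, a negation has its value in $\bT$. Any other implication holds iff it holds in $\bT$ and is classically satisfied by the values of its two sides in $\HT$. So only exposed subformulas have to be evaluated again.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:general}}
Run the first automaton of Lemma~\ref{lem:eval}, and require all formulas of the theory to hold at $0$. Extend the second one so that it guesses $\bH\le\bT$, remembers whether $\bH\neq\bT$, and accepts iff $\HT$ is a model with $\bH\ne\bT$. Keep the set of its reachable states as a bit vector, and accept iff this set contains no final state at the end.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:deriv}}
Let $\bH\le\bT$. The clauses of the non-atomic nodes are acyclic. Starting from the atom nodes of $\bH$, they therefore derive exactly the nodes that hold in $\HT$. Since $\bT$ is a model, all constraints hold in $\HT$. Hence $\HT$ is a model iff this set of nodes is also closed under the clauses of the atoms.

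In particular, the true nodes form a closed set. The least closed set is contained in it and corresponds to the least $\bH$ for which $\HT$ is a model. So $\bT$ is stable iff the least closed set contains all true nodes, that is, iff the set of all vertices has a derivation.

Such a derivation restricts to each component. Conversely, derivations of the components can be concatenated, with each component placed after those it depends on.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:normal}}
Every cycle of the dependency graph contains an atom. A component without an atom is thus a single vertex, and it always has a derivation. So assume that $C$ contains an atom. Then every window or delay in $C$ has its argument in $C$, and premises outside $C$ lie at the position of their conclusion. Reversing an automaton does not change its states, so we may assume that $f$ bounds the future operators.

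\emph{Step 1: unfolding the future.}
For each future window or delay in $C$, with argument $\varphi$ and bound $b$, add fresh vertices $x_1,\dots,x_b$ to $C$. The old vertex now follows from $x_b$ at the same position. The new nodes have the following clauses.
\begin{itemize}
\item For a delay, $x_j$ stands for $\nx^j\varphi$. The node $(x_j,i)$ has the clause $\{(x_{j-1},i+1)\}$ if $i+1<\lambda$, where $x_0=\varphi$.
\item For $\evF_b$, $x_j$ stands for $\evF_j\varphi$. The node $(x_j,i)$ has the clause $\{(\varphi,i)\}$ and, if $j>1$ and $i+1<\lambda$, the clause $\{(x_{j-1},i+1)\}$. If $j<b$, we add the premise $(x_{j+1},i)$ to both.
\item For $\alF_b$, $x_j$ stands for $\alF_j\varphi$. The node $(x_j,i)$ has the clause $\{(\varphi,i),(x_{j-1},i+1),(x_{j-1},i)\}$, where premises with index $0$ or position $\lambda$ are dropped.
\end{itemize}
In the last two cases, the premise $x_{j\pm1}$ at position $i$ is implied by the meaning of the conclusion, and the clauses are acyclic. From any set of $\varphi$-nodes, the new clauses thus derive exactly the intended nodes. Hence the existence of a derivation is unaffected. The truth values of the new nodes can be guessed and checked locally.

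Let $D_i$ be the set of true nodes of $C$ at position $i$, and let $D_{-1}=\emptyset$. Then $|D_i|=O(f)$. Every premise of a node at position $i$ now lies at a position $\le i+1$. Except for past windows and delays, all clauses of such a node lie within positions $i-1,i$, or all lie within positions $i,i+1$.

\emph{Step 2: lazy derivations.}
Call a linear order on $\bigcup_iD_i$ \emph{lazy} if, for every $i$, in its restriction to the positions $\le i$, no node of $D_i$ is immediately followed by a node at a position $\le i-2$.

If $C$ has a derivation, it has a lazy one. To build it, call an unlisted true node \emph{available} if it has a clause whose premises are true and, when in $C$, already listed. Repeatedly list an available node of least position. This lists all nodes, since the first unlisted node of the given derivation is always available. Suppose that $u\in D_i$ is followed in the restriction by a node $v$ at a position $\le i-2$. The premises of $v$ lie at positions $\le i-1$, and no node of such a position is listed between $u$ and $v$. So $v$ was already available when $u$ was chosen, a contradiction.

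Add a greatest element $\infty$ to each order. For $u\in D_i\cup\{\infty\}$, let $u^+$ be the least element of $D_{i-1}\cup\{\infty\}$ that is not below $u$. Let $\Hist_i(u)$ be the set of nodes at positions $\le i$ that precede $u$, and let $\Hist_{-1}(\infty)=\emptyset$. In a lazy order restricted to the positions $\le i$, only nodes of $D_i$ lie between $u$ and $u^+$. Therefore
\begin{equation}\label{hist}
\Hist_i(u)=\Hist_{i-1}(u^+)\cup\{v\in D_i\mid v<u\}.
\end{equation}
The element $u^+$ and the last set depend only on the \emph{local order} on $D_{i-1}\cup D_i$.

Conversely, any sequence of local orders that agree on their overlaps comes from a lazy order. For $i=0,1,\dots$, insert the nodes $u\in D_i$, in increasing order, immediately before $u^+$.

\emph{Step 3: the automaton.}
The automaton guesses such a sequence of local orders. It checks on them all nodes other than past windows and delays. For these two kinds, it keeps a summary of $\Hist_i(u)$ for every $u\in D_i\cup\{\infty\}$:
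\begin{itemize}
\item for $\evP_b\varphi$, the distance from $i$ to the latest $j\leq i$ with $(\varphi,j)\in\Hist_i(u)$, capped at $b$;
\item for $\alP_b\varphi$, the same with $(\varphi,j)\notin\Hist_i(u)$;
\item for $\pv^b\varphi$, which of the nodes $(\varphi,i-b),\dots,(\varphi,i)$ belong to $\Hist_i(u)$.
\end{itemize}
As before, a distance is $b$ if there is no such $j$. The summaries are updated by~\eqref{hist}. The summary of $\Hist_i(u)$ tells whether a past window or delay $u\in D_i$ has a clause whose premises precede it. So the automaton accepts iff there is a lazy derivation.

\emph{Step 4: counting bits.}
The sets $\Hist_i(u)$ increase with $u$. For each past window, the counters therefore form a monotone sequence of $O(f)$ numbers in $\{0,\dots,p\}$. Store its first term and its differences in binary. Since the differences sum to at most $p$, concavity of the logarithm gives $O(f\log(2p/f))$ bits.

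For a past delay, store for each of its at most $p+1$ nodes the least $u$, if any, whose history contains it. This takes $O(p\log(2f))$ bits. A local order takes $O(f\log(2f))$ bits. As $f\le p$ and $f\log(2p/f)\le2p$, the general bound follows.

Suppose there are no delays. By the extra premises of Step~1, the true nodes $(x_j,i)$ of one window at one position form an initial or final segment of the indices, and every derivation lists them in a fixed monotone order. A local order is thus a shuffle of $O(|C|)$ known chains. It can be stored as a word of length $O(f)$ over an alphabet independent of $f$. This gives the first bound.

Without windows and delays, there are no summaries, and a local order has at most $2|C|$ nodes.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:controller}}
Choose all atoms. The stable models are then the traces that classically satisfy the imposed formulas. The formula $\alF(\at{new}\leftrightarrow\neg\pv\evP_n\at{new})$ makes $\at{new}$ true exactly at the multiples of $N$. A temporal formula makes $e$ true exactly in the even blocks. Let
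\[
\Delta\varphi=\bigvee_{\pi\in\{e,\neg e\}}\pv\big(\pv\evP_n(\varphi\wedge\pi)\wedge\neg\evP_n(\varphi\wedge\pi)\big).
\]
The disjunct for $\pi$ holds at $i$ iff $\varphi\wedge\pi$ holds at $i-N$ and at none of $i-n,\dots,i-1$. These $n$ positions lie in the block of $i-N$ or in the next one, which has the other parity. So if $\varphi$ holds at most once per block, $\Delta\varphi$ is equivalent to $\pv^N\varphi$. In particular, $\alF(\mathsf F\to\Delta\nx\at{new})$ says that the trace consists of at least two complete blocks.

Temporal formulas express that each counter $x$ holds exactly once per block, and that there is one control state per block. They also express the tests, the state changes, the labels and outputs, and the initial and final conditions. In a block entered by a step that keeps, increments or decrements $x$, we require, respectively,
\[
x\to\Delta x,\qquad x\to\neg\at{new}\wedge\pv\Delta x,\qquad x\to\nx(\neg\at{new}\wedge\Delta x).
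\]
For a tape controller, the head is a counter, and $\pv\pv^n$ refers to the same cell in the previous configuration.
\end{proofof}

\medskip
In the next two proofs, the choice rules force $\bH$ and $\bT$ to agree on the atoms of the controller, and the new rules negate no new atom. So a computation has only one candidate extension, the least one closed under the new rules. This extension is stable iff it satisfies the imposed formula.

\begin{proofof}{Lemma~\ref{lem:comparator}}
Consider offset $z$ of a block other than the first. The operators $\pv\pv\evP_n$ and $\pv\pv\alP_n$ range over the positions at distance $2,\dots,N$ in the past. These comprise offset $z$ of the previous block, possibly larger offsets of that block, and possibly positions of the current block. The guard $\pi$ neutralizes the current block. Hence $\at{prev}$ says that $r$ holds at some (for $\evP_n$) or all (for $\alP_n$) offsets in a subset of the previous block whose minimum is $z$.

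If $r$ has the prescribed shape, $\at{prev}$ is therefore equivalent to $\pv^Nr$. Symmetrically, $\at{next}$ is equivalent to $\nx^Nl$ outside the last block. So within a session, levels of $r$ propagate forward and levels of $l$ propagate backward. Nothing is derived outside sessions, and nothing passes between them.

Suppose that $v_j\le u_j$ for all $j$ in a session. We show by induction that $l$ reaches level $j$ in the $j$th write and level $j+1$ in the $j$th read. Level $0$ holds throughout the session. If $l$ reaches level $j$ in the $j$th write, then $r$ reaches level $2j+u_j$ there and in the rest of the session. So $r$ holds at level $2j+v_j$ in the $j$th read, and $l$ reaches level $j+1$ in that block. It does so in all earlier blocks of the session too, and these include all writes. Thus the imposed formula holds in this session.

Now suppose that $u_j=0$ and $v_j=1$ for some $j$. Throughout this session, make $l$ true exactly at the levels $\le j$ and $r$ exactly at the levels $\le2j$. Make both true everywhere in the other sessions, and false outside sessions. This set is closed under the rules:
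\begin{itemize}
\item The $i$th write fires only if $i\le j$. It then yields $r$-level $2i+u_i\le2j$.
\item The $i$th read fires only if $2i+v_i\le2j$, that is, $i<j$. It then yields $l$-level $i+1\le j$.
\end{itemize}
So the least closed set lacks $l$-level $j+1$ in the $j$th read, and the imposed formula fails.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:pebbles}}
The formula $\at{mate}(\varphi)$ evaluates $\varphi$ at the offset to which the swap of the current block, if any, sends the current offset. This map is an involution. Hence $\pv^N\at{mate}(\at{up})$ refers to the same pebble in the previous block, and $\at{mate}(\nx^N\at{down})$ to the same pebble in the next block.

Each instance of $\at{up}$ or $\at{down}$ is thus derived exactly when all its predecessors in the following graph are. For every pebble, there is a path through its $\at{down}$-instances from the last block to the first, and then through its $\at{up}$-instances from the first block to the last. An assertion that pebble $a$ is smaller than pebble $b$ adds an edge from an $\at{up}$-instance of $a$ to a $\at{down}$-instance of $b$.

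All instances are derived iff this finite graph is acyclic. Every $\at{down}$-instance of a pebble reaches all its $\at{up}$-instances. So the graph has a cycle iff the asserted relation on pebbles has one. This relation contains $0<1,\ 1<2,\ \dots,\ N-2<N-1$, and is therefore acyclic iff all assertions are true.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:saturation}}
Take a fresh atom $w$, and a fresh atom $\bar y$ for each $y\in Y$. Let $\theta^-$ be the classical negation normal form of $\neg\theta$, with each $\neg y$ replaced by $\bar y$. Its remaining negations apply only to atoms of $\mathcal A_0$ and to formulas without atoms. Add to $\Gamma_0$ the formulas
\[
\neg\neg w,\qquad\alF(\pv w\vee\nx w\to w),\qquad\theta^-\to w,
\]
and, for all $y\in Y$ and all $\alF(z\leftrightarrow\mu)$ in $E$,
\[
\alF(y\vee\bar y),\qquad\alF(y\wedge\bar y\leftrightarrow w),\qquad\alF(\mu\to z),\qquad\alF(z\to\mu\vee w).
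\]
The classical models $\bT$ are exactly those of $\Gamma_0$ with all new atoms true everywhere.

Let $\HT$ be a model with $\bH\ne\bT$. The two traces agree on $\mathcal A_0$. If $w$ held anywhere in $\bH$, it would hold everywhere, and we would get $\bH=\bT$. So $w$ holds nowhere in $\bH$. Then exactly one of $y,\bar y$ holds at each position, $E$ is classically true in $\bH$, and $\theta^-$ fails at $0$. Hence $\bH$ yields an expansion satisfying $\theta$ and $E$.

Conversely, take such an expansion, make each $\bar y$ the complement of $y$, and make $w$ false everywhere. This gives a model $\HT$ with $\bH\ne\bT$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:ram}}
We apply Lemma~\ref{lem:saturation} to the scheme of the controller. Let $E$ consist of $\alF(z_j\leftrightarrow\evP_ny_j)$ for $j\le k$ and $\alF(z'_j\leftrightarrow\pv^ny'_j)$ for $j\le c$. The first part of $\theta$ says that each $y_j$ holds exactly once in the first block, and that at all later positions
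\[
y_j\leftrightarrow\neg\pv z_j\qquad\text{and}\qquad y'_j\leftrightarrow\pv z'_j.
\]
Under $E$, this makes every $y_j$ and $y'_j$ periodic with period $N$. So the expansions satisfying $E$ and the first part correspond to the addresses, each being repeated in every block.

Call a block \emph{selected} if, throughout the block, the atoms $y_j$ and $y'_j$ agree with the address counters and tracks of the controller. The second part of $\theta$ says that, for some $\xi$, a selected block is labeled $\at{read}_\xi$ although the latest earlier selected write has another symbol, or there is no such write and $\xi$ is not the blank. Since $\at{new}$ marks the blocks, this is a temporal formula. An expansion satisfying $\theta$ and $E$ exists iff some read is wrong.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:memory}}
\emph{Upper bounds.}
For a fixed scheme, the first automaton of Lemma~\ref{lem:eval} has $O(\log n)$ bits without delays and $O(n)$ bits with them. For normal programs, combine it with the automata of Proposition~\ref{prop:normal}, as Lemma~\ref{lem:deriv} allows. In a one-way program, we can take $f=1$ and $p=O(n)$, which gives $\log n$ and $n$. In general, we take $f=p=O(n)$, which gives $n$ and $n\log n$. The last row and the upper bound in item~3 follow from Proposition~\ref{prop:general}.

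\emph{Lower bounds.}
Lemma~\ref{lem:controller} gives the first row and item~1. For the other entries, let a generator be given. The controller keeps its state and head positions, and emits its output. It remains to store the work tape. Different devices use disjoint new atoms, and so do not interfere.

For space $O(n)$, enlarge the tape alphabet so that $M$ cells suffice. A counter controller uses two banks, each with one comparator for every tape symbol $\xi$. The comparator for $\xi$ receives the bit $1$ at the cells containing $\xi$, and $0$ elsewhere. A first pass writes the blank tape to one bank. Each step of the generator is then simulated by a pass over the $M$ cells. For each cell, the controller guesses the old symbol, reads it from one bank, and writes the new symbol to the other. It then ends the sessions of the bank it has read, and the banks exchange roles. A last pass only reads. By Lemma~\ref{lem:comparator}, a computation survives iff every symbol read is the symbol written at that cell. This works for each of the four pairs of windows, which proves item~2.

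For space $O(n\log n)$, use a tape controller with pebbles. Let $g=\lfloor\sqrt N\rfloor$, and form $g$ pages of $g$ consecutive offsets each. The order of the pebbles within a page encodes $\lfloor\log_2g!\rfloor$ bits through the factorial number system, with the sorted order standing for zeros.

To load a page, the controller sorts it by bubble sort. For each comparison, it either asserts $\at{less}$, or first swaps and then asserts $\at{less}$. By Lemma~\ref{lem:pebbles}, only the correct alternative survives. By performing the same swaps on an array of $O(g\log g)=O(N)$ bits, the controller learns the previous order of the page. To store new contents, it rearranges the sorted page by swaps. One device thus holds $g\lfloor\log_2g!\rfloor=\Omega(n\log n)$ bits, and finitely many devices supply any constant factor.

For space $O(n^k2^{cn})$, enlarge the tape alphabet so that $N^k2^{cN}$ cells suffice, and apply Lemma~\ref{lem:ram} with the position of the work head as the address. This proves item~3. The last row follows, because no delay is used when $c=0$.
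\end{proofof}

\begin{proofof}{Theorem~\ref{thm:complexity}}
In a theory of size $m$, all bounds are below $2^m$, and the product of $b+1$ over all windows is at most $2^m$. By Lemma~\ref{lem:eval} and Propositions~\ref{prop:general} and~\ref{prop:normal}, the automaton for the stable models has
\begin{itemize}
\item polynomially many bits for one-way normal programs without delays,
\item $2^{O(m)}$ bits for normal programs and for theories without exposed delays,
\item $2^{2^{O(m)}}$ bits in general.
\end{itemize}
Guessing an accepting run and applying Savitch's theorem gives membership.

By padding, there are binary languages complete for PSPACE, EXPSPACE and 2EXPSPACE that are decidable, on inputs of length $h$, in space $O(h)$, $O(2^h)$ and $O(2^{2^h})$, respectively. Map a word $x$ of length $h$ to the number $n$ with binary representation $1x$, so that $n\ge2^h$. On input $1^n$, a generator recovers $x$ and decides it in space $O(\log n)$, $O(n)$ or $O(2^n)$, respectively. By Theorem~\ref{thm:memory}, there is a fixed scheme in the relevant class such that, with finitely many exceptions, $\Gamma(n)$ has a stable model iff $x$ is in the language. For 2EXPSPACE, use item~3 with $k=0$ and $c=1$.
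\end{proofof}

\begin{proofof}{Corollary~\ref{cor:timed}}
Imposing $\alF\neg\nx_{[2..\omega)}\top$ makes $\tau$ the identity. Windows and delays are then interval operators, so hardness follows from Theorem~\ref{thm:complexity}.

For membership, stretch a timed trace by moving its $i$th state to position $\tau(i)$. Mark these positions with a fresh atom $t$, and leave all others empty. Choose $t$, and impose that $t$ holds at the first and last positions and wherever another atom holds. For a nonempty interval, let
\[
\at{until}_{[a..b)}(\alpha,\beta)=\alF_a\alpha\wedge\nx^a(\alpha\U_{b-a}\beta),
\]
where $\alF_a\alpha$ and $\nx^a$ are omitted if $a=0$, and $\U_{b-a}$ is $\U$ if $b=\omega$. For an empty interval, let it be $\bot$. Define $\varphi^*$ by leaving atoms and Boolean connectives unchanged and setting
\begin{align*}
(\varphi\U_{[a..b)}\psi)^*&=\at{until}_{[a..b)}(\neg t\vee\varphi^*,\ t\wedge\psi^*),\\
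(\nx_{[a..b)}\varphi)^*&=\nx\,\at{until}_{[\max(a,1)-1..b-1)}(\neg t,\ t\wedge\varphi^*),\\
(\varphi\R_{[a..b)}\psi)^*&=\evF_a(t\wedge\varphi^*)\vee\neg\nx^a\top\vee\nx^a\big((t\wedge\varphi^*)\R_{b-a}(\neg t\vee\psi^*)\big).
\end{align*}
In the last line, the first two disjuncts and $\nx^a$ are omitted if $a=0$, and an empty interval gives $\top$. Past operators are mirrored.

By induction, $\varphi$ holds at $i$ in a timed pair of traces iff $\varphi^*$ holds at $\tau(i)$ in the stretched pair. Since $t$ is chosen, minimization keeps it fixed, just as it keeps $\tau$ fixed. So the stable models correspond. The new theory has polynomial size, and Theorem~\ref{thm:complexity} applies.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:translation}}
Call an automaton \emph{succinct} if its states have polynomially many bits and its tests are given by circuits computable in polynomial time. Its accepting runs are described by a temporal formula of polynomial size, with one new atom for each state bit and each gate.

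For one-way normal programs without delays, the automaton for the stable models is succinct. Choosing all atoms and imposing this formula gives a tight translation.

For the other two cases, we annotate traces with polynomially many chosen atoms. We define \emph{errors} so that a trace is stable iff it has an annotation without errors, and so that a succinct automaton accepts the annotated traces with an error. Let $\theta$ describe the accepting runs of this automaton. Lemma~\ref{lem:saturation} with $E=\emptyset$ then gives the translation.

The annotation claims a truth value for every subformula at every position. It is an error if a formula of the theory is claimed false at $0$, or if some claim disagrees with the trace or with the claims to which Definition~\ref{def:sat} refers. To find such an error, the automaton guesses the subformula and scans the relevant stretch of positions with a binary counter. If there is no such error, all claims are correct and $\bT$ is a classical model.

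For a theory without exposed delays, the only further error is the existence of a model $\HT$ with $\bH\ne\bT$. The second automaton of Lemma~\ref{lem:eval} detects it with polynomially many bits.

For a normal program, let $B\geq1$ be at least every bound, and let $X$ be the set of vertices of the dependency graph. Cut the trace into segments $S_0,S_1,\dots$ of length $B$, the last possibly shorter. Let \emph{epoch} $t$ be $S_{t-1}\cup S_t$, where segments that do not exist are empty. A node at a position in $S_t$ lies in epochs $t$ and $t+1$. Its \emph{home} is epoch $t+1$ if its outermost operator is a future one, and epoch $t$ otherwise. All its premises lie in its home.

The annotation gives each true node a \emph{rank} below $2B|X|$ in each of its two epochs, written in binary. There are two further errors:
\begin{enumerate}
\item Two true nodes of one segment compare differently, as to $<$, $=$ or $>$, in their two epochs.
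\item A true node has no clause whose premises are all true and have smaller rank in its home.
\end{enumerate}
The automaton counts positions modulo $B$. For the first error, it remembers the ranks of one node until it meets the other. For the second, it guesses the vertex, the place and the rank of the node at the start of its home. It then scans this epoch once, verifying the guess and testing which premises are true and have smaller rank. Both searches need polynomially many bits.

If $\bT$ is stable, restricting a derivation to each epoch gives ranks without errors. Conversely, suppose that there are no errors. We assign rational numbers to the true nodes, one segment after the other, so that on every epoch they compare as the ranks do. This is possible for $S_t$ because the numbers already given to $S_{t-1}$ agree with the ranks of epoch $t$, and the rationals are dense and unbounded. Sorting the nodes by these numbers gives a derivation of all vertices. By Lemma~\ref{lem:deriv}, $\bT$ is stable.
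\end{proofof}

\begin{proofof}{Theorem~\ref{thm:limits}}
Let $s(n)$ be $2^n$, $n\lceil\log_2n\rceil$ or $n$. A generator with space $O(s(n))$ can output exactly one word, of length $2^{s(n)}$. By Theorem~\ref{thm:memory}, each class in the statement contains, for its value of $s$, a scheme whose instances for large $n$ have stable models, all of length at least $2^{s(n)}$. The same then holds for every translation.

If a temporal theory of size $m$ has a stable model, it has one whose length is at most the number of states of its automaton. By Proposition~\ref{prop:general}, this number is $2^{2^{O(m)}}$. For a normal temporal program, it is $2^{O(m\log m)}$, by Lemmas~\ref{lem:eval} and~\ref{lem:deriv} and the last claim of Proposition~\ref{prop:normal}. In the three cases, we thus obtain
\[
2^{O(m)}\ge2^n,\qquad m\log m=\Omega(n\log n),\qquad m\log m=\Omega(n),
\]
respectively. These give the stated bounds on $m$.
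\end{proofof}

\end{document}
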